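# Nash Equilibrium Learning in Locally Coupled Network Games with Missing Links: The Exact Interaction Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares schemes for learning stochastic Nash equilibria of network games usually assume that each player observes everyone who affects its cost. We ask what happens when some of these links are missing, and determine the stability threshold for the proximal-point and least-squares dynamics of Huang and Hu. Let $\lambda<1$ be the interaction strength of the game, and let $m$ be the number of decision coordinates observed by the players that miss a link. If $\lambda<\frac{m+2}{2m+2}$, the long-run mean-square distance of play from equilibrium is almost surely bounded by a constant times a positive power of the exploration size. For every $m\ge1$, the conclusion fails for strongly monotone scalar linear-quadratic games with $\lambda$ arbitrarily close to this threshold. In these games, with positive probability, the distance remains of order one however small the exploration is. The same games are learned if the players observe all their influences, and also if they observe nobody.

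## 1 Introduction

In a locally coupled network game, the cost of a player depends on its own decision and on a noisy weighted sum of the decisions of its neighbors. If the weights are unknown, the player can estimate them by regression while the game is being played. Meigs et al. (2019) combine such estimates with best responses. Huang and Hu (2022) allow multi-dimensional parameters, and prove almost-sure convergence for a scheme built from a proximal-point iteration, random exploration and an ordinary least-squares estimator (OLSE). In their model, a single graph records both who affects whom and who observes whom. A player that does not know the weights of its links, however, may also be unaware that some of the links exist.

Recent work on misspecified network games mostly concerns the location of the resulting equilibrium. Ferguson et al. (2026) quantify the effect of a wrong interaction matrix in quadratic games. Zhu and Han (2026) study Berk–Nash equilibria under simplified conjectures, together with a stochastic-gradient learning rule. They note that a constant conjecture leaves the Nash equilibrium unchanged. The regression of Huang and Hu has an intercept, which can likewise absorb the omitted players at equilibrium. The question is whether play gets there.

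Stability of least-squares learning with forecast feedback is a classical subject in economics (Fourgeaud et al., 1986; Marcet and Sargent, 1989; Zenner, 1995). In the basic scalar model with sufficiently regular exogenous regressors, the condition is that the feedback coefficient be below $1$. The constant $1/2$ is familiar from positive-real conditions in recursive identification (Ljung, 1977). In a game, the regressors are the decisions of other learners, so their regularity cannot be postulated. Nor can they be chosen freely in a counterexample, since the learning dynamics must produce them.

In this paper, we show that the threshold for the interaction strength is
$$\lambda_m=\frac{m+2}{2m+2},\qquad \lambda_0=1,\quad\lambda_1=\tfrac34,\quad\lambda_2=\tfrac23,\quad\dots,\quad\lambda_m\downarrow\tfrac12 ,$$
where $m$ counts the coordinates observed by misspecified players. Below $\lambda_m$, we prove a global guarantee for nonlinear constrained games on arbitrary graphs. Above it, we construct a time-invariant linear-quadratic game, with contractive best responses, in which the learners sustain an oscillation forever. To our knowledge, neither statement was previously known. The proofs are given in the appendix.

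*Basic Notations:* We write $[v;v']$ for a vertical stack, $|v|$ for the Euclidean norm, $|v|_R^2=v^TRv$, and $\|W\|$ for the spectral norm. The all-ones vector is $\mathbf 1$, and $(\cdot)_+$ is the entrywise positive part. For a sequence $(v^{(t)})$, let $\|v\|_k^2=\sum_{t\le k}|v^{(t)}|^2$.

## 2 Preliminaries of Network Games with Missing Links

### 2.1 Formulation of the Game

Player $i\in\{1,\dots,N\}$ chooses $x_i$ from a compact convex set $\mathcal X_i\subset\mathbb R^{n_i}$ with nonempty interior. Let $\mathcal X=\prod_i\mathcal X_i$. The cost of player $i$ is $J_i(x_i;s_i)$, where
$$s_i=\bar s_i(x)+\xi_i,\qquad \bar s(x)=b+Wx,$$
and $\bar s_i$ does not depend on $x_i$. The player knows $\mathbb J_i(x_i,u)=\mathbb E[J_i(x_i;u+\xi_i)]$, but not $b$ or $W$.

**Assumption 1** (Local Objectives) There are $\mu_i,\kappa_i>0$ such that $\mathbb J_i(\cdot,u)$ is differentiable and $\mu_i$-strongly convex, and $\nabla_{x_i}\mathbb J_i(x_i,\cdot)$ is $\kappa_i\mu_i$-Lipschitz. The *interaction strength* $\lambda=\|W\operatorname{blkd}(\kappa_iI_{n_i})\|$ is less than $1$, where blkd denotes the block-diagonal matrix.

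The best response $\mathrm{BR}_i(u)=\arg\min_{\mathcal X_i}\mathbb J_i(\cdot,u)$ is $\kappa_i$-Lipschitz, so $u\mapsto b+W\,\mathrm{BR}(u)$ is a $\lambda$-contraction. Hence there is a unique stochastic Nash equilibrium $x^*$. Put $u^*=\bar s(x^*)$.

**Example 1** (Scalar linear-quadratic games) Let each $\mathcal X_i$ be an interval and $J_i=\frac12x_i^2-s_ix_i$. Then $\mathrm{BR}_i$ is the projection onto $\mathcal X_i$, and $\lambda=\|W\|$. The pseudo-gradient $(I-W)x-b$ is Lipschitz, and it is strongly monotone when $\lambda<1$.

### 2.2 Communication Graphs with Missing Links

Player $i$ observes a set $\mathcal N_i^+$ of other players and is observed by the set $\mathcal N_i^-$. Write $x_i^+=[x_j]_{j\in\mathcal N_i^+}$. We assume no relation between this graph and $W$.

Player $i$ is *well specified* if $\bar s_i(x)=w_i^{*T}[1;x_i^+]$ for some $w_i^*$ and all $x$. Otherwise it is *misspecified*. Let $\mathcal M$ be the set of misspecified players, and define
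$$m=\sum_{j\in\bigcup_{i\in\mathcal M}\mathcal N_i^+}n_j .$$
In particular, $m=0$ both when no link is missing and when nobody observes anybody.

## 3 Parameter Learning Model

At round $k$, the players hold intended decisions $x^{(k)}$ and play
$$\check x^{(k)}=(1-\delta)x^{(k)}+\delta\zeta^{(k)},\qquad \delta\in(0,1).$$
This is the feasible exploration rule of Huang and Hu (2022), with a common relative size $\delta$. Player $i$ sees $\ell_i^{(k)}=[1;\check x_i^{+(k)}]$ and $s_i^{(k)}=\bar s_i(\check x^{(k)})+\xi_i^{(k)}$. In their model, the latter is recovered from the realized cost. The OLSE, with any fixed measurable rule for ties, is
$$\hat w_i^{(k)}\in\arg\min_{w\in\mathcal W_i}\sum_{t\le k}\big(s_i^{(t)}-w^T\ell_i^{(t)}\big)^2. \tag{1}$$

**Assumption 2** (Parameter Sets) Each $\mathcal W_i$ is compact and convex. It contains $w_i^*$ if $i\notin\mathcal M$, and the constant model $[u_i^*;0]$ if $i\in\mathcal M$.

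**Assumption 3** (Noise and Exploration) The $\xi^{(k)}$ are i.i.d., bounded and centered. The $\zeta^{(k)}\in\mathcal X$ are i.i.d., independent of the noise, and have positive definite covariance.

Sufficiently large boxes always satisfy Assumption 2.

## 4 Learning Dynamics and Convergence Analysis

Player $i$ keeps a local estimate $y_i^j\in\mathcal X_j$ of $x_j$ for each $j\in\mathcal N_i^+$. We call the step sizes *admissible* if
$$\rho,\tau>0,\qquad\tau\rho\,(1+\max_i|\mathcal N_i^-|)<1,\qquad\gamma_k=k^{-\alpha}\ \text{ with }0\le\alpha<1.$$
The following is the algorithm of Huang and Hu with a common proximal step $\tau$. Their analysis uses $1/2<\alpha\le1$.

**Algorithm 1.** Start from any feasible decisions and local estimates. At round $k$, each player $i$:

1. plays $\check x_i^{(k)}$ and computes (1);
2. sets $\tilde y_i^j=y_i^j-\tau\rho(y_i^j-x_j)$ for $j\in\mathcal N_i^+$, and forms the forecast $u_i=\hat w_i^T[1;[\tilde y_i^j]_j]$;
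3. sets $\tilde x_i=\arg\min_{x\in\mathcal X_i}\big\{\mathbb J_i(x,u_i)+\rho\sum_{j\in\mathcal N_i^-}(x_i-y_j^i)^Tx+\frac1{2\tau}|x-x_i|^2\big\}$;
4. updates $x_i\leftarrow x_i+\gamma_k(\tilde x_i-x_i)$ and $y_i^j\leftarrow y_i^j+\gamma_k(\tilde y_i^j-y_i^j)$.

We measure actual play by
$$\mathcal E_k=\frac1k\sum_{t\le k}|\check x^{(t)}-x^*|^2 .$$
Exploration alone contributes order $\delta^2$ to $\mathcal E_k$. Successful learning therefore means that $\limsup_k\mathcal E_k$ vanishes as $\delta\to0$. Our first result is proved in Appendices A and B.

**Theorem 1** *Suppose Assumptions 1 to 3 hold, the step sizes are admissible, and $\lambda<\lambda_m$. Fix $a$ with $\max\{2\lambda-1,0\}<a<\frac1{m+1}$. There is a deterministic constant $C$ such that, for every $\delta\in(0,1)$,*
$$\limsup_{k\to\infty}\mathcal E_k\le C\delta^{2(1-ma)}\quad\text{a.s.}$$
*If $\lambda<1/2$, the bound holds with $C\delta^2$.*

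The threshold can be understood as follows. When the information in one direction of regressor space grows by a factor $\Lambda$, feedback can multiply the accumulated squared forecast error by $\Lambda^{2\lambda-1}$. There are $m+1$ directions, including the intercept, and they can be excited in turn while time grows only by the factor $\Lambda$. Errors can thus keep pace with time once $(m+1)(2\lambda-1)>1$. The next theorem, proved in Appendices C and D, shows that the players themselves can generate such excitation.

**Theorem 2** *Let $m\ge1$ and $\bar\lambda\in(\lambda_m,1)$. There exist a scalar linear-quadratic game with $\lambda<\bar\lambda$, a connected communication graph with this value of $m$, parameter sets and distributions satisfying Assumptions 2 and 3, and $\delta_0>0$, with the following property. For all admissible step sizes, every initialization and every $\delta\in(0,\delta_0)$,*
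$$\mathbb P\big(\liminf_{k\to\infty}\mathcal E_k\ge1\big)>0 .$$

Two consequences follow. First, $\lambda\le1/2$ guarantees successful learning on every communication graph, and no larger constant does. Second, partial observation can be worse than none. With parameter sets as in Assumption 2, the game of Theorem 2 has error $O(\delta^2)$ on both the complete graph and the empty graph, since $m=0$ in both cases.

Theorem 2 allows arbitrarily large $\rho$ and every $\alpha\in(1/2,1)$. Translating the decision intervals into $(0,\infty)$ makes each cost invertible in $s_i$. The failure therefore occurs within the strongly monotone setting of Huang and Hu, once links are missing.

## 5 Conclusion and Future Directions

The interaction strength that least-squares equilibrium learning tolerates under missing links is $\frac{m+2}{2m+2}$. We have not settled the boundary case $\lambda=\lambda_m$, the step exponent $\alpha=1$, or a last-iterate version of Theorem 1. The game in Theorem 2 has many players and uses an active parameter constraint, and we give no useful lower bound on its failure probability. It would be interesting to know the threshold for symmetric $W$, and whether failure can occur in small games.

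## Appendix

### A. Estimates for the Proximal Step and the OLSE

In Appendices A and B, $c$ and $C$ denote positive deterministic constants independent of $k$ and $\delta$. The symbols $O(\cdot)$ and $o(\cdot)$, and the phrase "for large $k$", may depend on $\delta$ and on the sample path. Local estimates are updated by convex combinations, so all iterates are bounded.

Stack $x_i$ and its copies as $\mathbf y_i=[x_i;[y_j^i]_{j\in\mathcal N_i^-}]$. Let $L_i$ be the Laplacian of the star joining $x_i$ to its copies, tensored with $I_{n_i}$. Admissibility gives $\Phi_i=\tau^{-1}I-\rho L_i\succ0$.

**Lemma 1** *Fix $v\in\mathbb R$, and put $\bar x=\mathrm{BR}_i(v)$ and $E_k=|\mathbf y_i^{(k)}-\mathbf 1\otimes\bar x|^2_{\Phi_i}$. For some $c\in(0,1)$ independent of $v$,*
$$E_{k+1}\le E_k-\gamma_k\mu_i\big(|\tilde x_i^{(k)}-\bar x|^2-\kappa_i^2|u_i^{(k)}-v|^2\big), \tag{2}$$
$$E_{k+1}\le(1-c\gamma_k)E_k+\gamma_k\mu_i\kappa_i^2|u_i^{(k)}-v|^2. \tag{3}$$

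*Proof.* Drop the indices. Steps 2 and 3 give $\Phi(\mathbf y-\tilde{\mathbf y})=[g;0]+\rho L\tilde{\mathbf y}$, where $g$ is $\nabla\mathbb J(\tilde x,u)$ plus a normal vector to $\mathcal X_i$ at $\tilde x$. Expanding step 4,
$$E_{k+1}=E_k-\gamma_k\big[2\langle g,\tilde x-\bar x\rangle+2\rho\,\tilde{\mathbf y}^TL\tilde{\mathbf y}+(2-\gamma_k)|\tilde{\mathbf y}-\mathbf y|_\Phi^2\big].$$
By the optimality of $\bar x$ and Assumption 1,
$$2\langle g,\tilde x-\bar x\rangle\ge2\langle\nabla\mathbb J(\tilde x,u)-\nabla\mathbb J(\bar x,v),\tilde x-\bar x\rangle\ge\mu\big(|\tilde x-\bar x|^2-\kappa^2|u-v|^2\big).$$
This proves (2). Since $\tilde{\mathbf y}^TL\tilde{\mathbf y}=\sum_j|\tilde y_j^i-\tilde x|^2$, the triangle inequality gives
$$\mu|\tilde x-\bar x|^2+2\rho\,\tilde{\mathbf y}^TL\tilde{\mathbf y}+|\tilde{\mathbf y}-\mathbf y|_\Phi^2\ge cE_k,$$
which proves (3). ∎

Write $R_{i,k}=\sum_{t\le k}\ell_i^{(t)}\ell_i^{(t)T}$.

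**Lemma 2** *The following hold almost surely.*

(i) *Let $\ell^{(t)}$ consist of $1$ and a fixed set of $m'$ coordinates of $\check x^{(t)}$, and let $R_k=\sum_{t\le k}\ell^{(t)}\ell^{(t)T}$. For large $k$, we have $c\delta^{2m'}k^{m'+1}\le\det R_k\le Ck^{m'+1}$ and $R_k^{-1}=O(1/k)$.*

(ii) $\hat w_i^{(k+1)}-\hat w_i^{(k)}=O(1/k)$.

(iii) *Fix $w\in\mathcal W_i$, and put $v^{(t)}=(\hat w_i^{(t)}-w)^T\ell_i^{(t)}$ and $r^{(t)}=\bar s_i(\check x^{(t)})-w^T\ell_i^{(t)}$. Then*
$$|\hat w_i^{(k)}-w|^2_{R_{i,k}}\le2\|r\|_k\|v\|_k-\|v\|_k^2+o(k).$$

*Proof.* (i) Let $\bar\ell^{(t)}$ be the mean of $\ell^{(t)}$ given the earlier rounds, and let $\Sigma$ be the covariance of the chosen coordinates of $\zeta$. The strong law for bounded martingale differences gives
$$R_k/k=\tfrac1k\textstyle\sum_{t\le k}\bar\ell^{(t)}\bar\ell^{(t)T}+\delta^2\operatorname{blkd}(0,\Sigma)+o(1).$$
The top-left entry is $1$, and its Schur complement is at least $\delta^2\Sigma+o(1)$. Since $R_k/k$ is bounded, (i) follows.

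(ii) Let $e$ be the increment. Adding the optimality conditions of (1) at $k$ and $k+1$ gives
$$|e|^2_{R_{i,k+1}}\le\big(s_i^{(k+1)}-\hat w_i^{(k)T}\ell_i^{(k+1)}\big)\,e^T\ell_i^{(k+1)}\le C|e|.$$
Now use (i). Parts (i) and (ii) parallel Appendix C of Huang and Hu (2022).

(iii) Let $Q_k$ be the objective in (1). We use the "be the leader" argument (Kalai and Vempala, 2005). The inequality
$$\min Q_k\ge\min Q_{k-1}+\big(s_i^{(k)}-\hat w_i^{(k)T}\ell_i^{(k)}\big)^2$$
yields $\min Q_k\ge\|r+\xi_i-v\|_k^2$. Convexity of $\mathcal W_i$ gives
$$\|r+\xi_i\|_k^2=Q_k(w)\ge\min Q_k+|\hat w_i^{(k)}-w|^2_{R_{i,k}}.$$
It remains to show that $\sum_{t\le k}\xi_i^{(t)}v^{(t)}=o(k)$. By (ii), replacing $\hat w_i^{(t)}$ with $\hat w_i^{(t-1)}$ changes this sum by $O(\log k)$. The new summands are bounded martingale differences, so their sum is $o(k)$. ∎

### B. Convergence below the Threshold

*Proof of Theorem 1.* We repeatedly use the following fact:
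$$E_k\text{ bounded},\quad E_{k+1}\le E_k-\gamma_kA_k+O(1/k)\quad\Longrightarrow\quad\textstyle\sum_{t\le k}A_t\le o(k). \tag{4}$$
Indeed, dividing by $\gamma_k$ and summing by parts bounds the sum by $O(k^\alpha+\log k)$.

Define
$$\Delta_i^{(k)}=\hat w_i^{(k)}-[u_i^*;0],\qquad p_i^{(k)}=\Delta_i^{(k)T}\ell_i^{(k)},\qquad\sigma^{(k)}=W(\check x^{(k)}-x^*).$$
Thus $p$ is the deviation of the fitted aggregates from $u^*$, and $\sigma$ is that of the true mean aggregates.

*Step 1: from fitted values to play.* Put $f=\Delta_i^T[1;[y_i^j]_j]$ and $\bar f=\Delta_i^T[1;x_i^+]$. By convexity and Lemma 2(ii),
$$(f^{(k+1)})^2\le(1-\tau\rho\gamma_k)(f^{(k)})^2+\tau\rho\gamma_k(\bar f^{(k)})^2+O(1/k).$$
So (4) gives $\|f\|_k^2\le\|\bar f\|_k^2+o(k)$. Also $u_i-u_i^*=(1-\tau\rho)f+\tau\rho\bar f$ and $|\bar f-p_i|\le C\delta$. Hence, for large $k$,
$$\|u_i-u_i^*\|_k\le\|p_i\|_k+C\delta\sqrt k.$$
Next, apply (4) to
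$$|x_i^{(k+1)}-x_i^*|^2\le(1-\gamma_k)|x_i^{(k)}-x_i^*|^2+\gamma_k|\tilde x_i^{(k)}-x_i^*|^2,$$
and to (2) with $v=u_i^*$. This gives $\|x_i-x_i^*\|_k^2\le\kappa_i^2\|u_i-u_i^*\|_k^2+o(k)$. Consequently, for large $k$,
$$\|\check x_i-x_i^*\|_k\le\kappa_i\|p_i\|_k+C\delta\sqrt k,\qquad\|\sigma\|_k\le\lambda\|p\|_k+C\delta\sqrt k. \tag{5}$$

*Step 2: an energy inequality.* Let $\lambda'=(1+a)/2\in(\lambda,1)$ and $P_k=\|p_{\mathcal M}\|_k^2$. For $i\notin\mathcal M$, Lemma 2(iii) with $w=w_i^*$ has $r=0$ and $v=p_i-\sigma_i$. Thus $\|p_i-\sigma_i\|_k^2=o(k)$. Substituting into (5) and squaring,
$$\|\sigma_{\mathcal M}\|_k^2+(1-\lambda'^2)\|p_{\mathcal M^c}\|_k^2\le\lambda'^2P_k+C\delta^2k. \tag{6}$$
By (5) and (6), $\mathcal E_k\le C(P_k/k+\delta^2)$ for large $k$. It suffices to bound $P_k$.

For $i\in\mathcal M$, apply Lemma 2(iii) with $w=[u_i^*;0]$, so that $r=\sigma_i$ and $v=p_i$. Using $2rv\le r^2/\lambda'+\lambda'v^2$ and (6),
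$$V_k:=\sum_{i\in\mathcal M}|\Delta_i^{(k)}|^2_{R_{i,k}}\le aP_k+C\delta^2k. \tag{7}$$
If $\lambda<1/2$, the same derivation works with $a\in(2\lambda-1,0)$. Then $V_k\ge0$ gives $P_k\le C\delta^2k$, which proves the last assertion of the theorem.

*Step 3: counting directions.* Let $\ell^{(k)}$ consist of $1$ and the $m$ coordinates observed by $\mathcal M$. With $R_k$ as in Lemma 2(i), put $D_k=\det R_k$ and $h_k=\ell^{(k)T}R_k^{-1}\ell^{(k)}$. As in Lai and Wei (1982), we use the identity $1-h_k=D_{k-1}/D_k$.

Padding each $\Delta_i$ with zeros and applying the Cauchy–Schwarz inequality gives $P_k-P_{k-1}\le h_kV_k$. By (7),
$$(1-ah_k)P_k\le P_{k-1}+C\delta^2kh_k.$$
Since $0<a<1$, we have $(D_{k-1}/D_k)^a\le1-ah_k$. Using this inequality on both sides,
$$P_kD_k^{-a}\le P_{k-1}D_{k-1}^{-a}+C\delta^2k\,(D_{k-1}^{-a}-D_k^{-a}).$$
Summation by parts and Lemma 2(i) yield
$$P_kD_k^{-a}\le O(1)+C\delta^{2-2ma}k^{1-(m+1)a}.$$
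Finally, $D_k^a\le Ck^{(m+1)a}$ and $(m+1)a<1$. Hence $P_k\le o(k)+C\delta^{2-2ma}k$. ∎

### C. A Resonant Regressor Schedule

Put $d=m+1$. For a bounded function $h$, define
$$\langle h\rangle(\theta)=\int_0^\infty e^{-\sigma}h(\theta-\sigma)\,d\sigma .$$
Then $\langle h\rangle'=h-\langle h\rangle$. For smooth periodic $h$, we also have $\frac1k\sum_{t\le k}h(\log t)=\langle h\rangle(\log k)+o(1)$. In logarithmic time, an OLSE with regressor $\phi$, whose target is $\beta$ times its own forecast, corresponds to
$$z'=\beta\,\phi\phi^T\langle\phi\phi^T\rangle^{-1}z-z. \tag{8}$$

**Lemma 3** *There are $\beta_*\in(1/2,\bar\lambda)$ and a smooth $T$-periodic $\phi:\mathbb R\to\{1\}\times[1,2]^m$, with $\langle\phi\phi^T\rangle\succ0$, such that:*

(i) *Equation (8) has a nonzero $T$-periodic solution at $\beta=\beta_*$. It is exponentially stable for all $\beta<\beta_*$ sufficiently close to $\beta_*$, and for all $\beta\le1/2$.*

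(ii) *For some $n$, with $g(r)=[r;r^2;\dots;r^n]$, the curve $q^\circ=\langle g(\mathbf 1^T\phi)\rangle$ is a smooth embedding of $\mathbb R/T\mathbb Z$.*

Part (ii) recovers the phase from averages of one scalar signal, in the spirit of Takens (1981).

*Proof. Step 1: moves.* Set $t=e^\theta$, $R=t\langle\phi\phi^T\rangle$ and $Y=tz$. Then $\dot R=\phi\phi^T$ and $\dot Y=\beta\dot RR^{-1}Y$. A *move* $v$ takes $R$ to $R+vv^T$ along a straight line. Integration shows that it multiplies $Y$ by
$$I+\frac{(1+h)^\beta-1}{h}\,vv^TR^{-1},\qquad h=v^TR^{-1}v. \tag{9}$$
For diagonal $R$, put $\hat Y=R^{-1/2}Y$. We use two operations, with indices taken modulo $d$.

- The *stretch* at $j$ is the move that multiplies $R_{jj}$ by $K^2$. It acts on $\hat Y$ by $S_j=I+(K^{2\beta-1}-1)e_je_j^T$.
- The *transfer* at $j$ is the move $R^{1/2}(e_j+e_{j+1})$ followed by $R^{1/2}(2e_j-e_{j+1})/\sqrt2$, where $R$ is the matrix before both moves. It leaves $R$ diagonal, and multiplies $R_{jj}$ by $4$ and $R_{j+1,j+1}$ by $5/2$.

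The transfer acts on $\hat Y$ by a matrix $C_j$ independent of $R$ and $K$. Its two values of $1+h$ are $3$ and $10/3$, and (9) gives
$$\chi(\beta):=e_{j+1}^TC_je_j=\frac{15\cdot3^\beta-5-9\,(10/3)^\beta-10^\beta}{28\sqrt{5/2}}.$$
Since $3=\frac1{15}\big(5\cdot1+9\cdot\frac{10}3+10\big)$, strict concavity of $x^\beta$ shows that $\chi(\beta)>0$ for $0<\beta<1$.

*Step 2: one cycle.* Start at $R=I$, and stretch and then transfer at $j=1,\dots,d$. The cycle ends at $R=\Lambda I$, where $\Lambda=10K^2$. As $t=R_{11}$, it multiplies $z$ by $\Lambda^{-1/2}C_dS_d\cdots C_1S_1$.

Fix $1/2<\beta_-<\lambda_m<\beta_+<\bar\lambda$. As $K\to\infty$, uniformly on $[\beta_-,\beta_+]$,
$$K^{-d(2\beta-1)}C_dS_d\cdots C_1S_1\to C_de_de_d^T\cdots C_1e_1e_1^T.$$
The limit has rank one and trace $\chi(\beta)^d>0$. Moreover, $d(2\lambda_m-1)=1$. A sufficiently large fixed $K$ therefore gives the following property:

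(P) For every $\beta\in[\beta_-,\beta_+]$, the period map has a simple positive eigenvalue that exceeds all the others in modulus. This eigenvalue is below $1$ at $\beta_-$ and above $1$ at $\beta_+$.

Property (P) survives uniformly small perturbations of the period maps.

*Step 3: a smooth regressor.* Perturb the $3d$ moves $v$ so that their first coordinates $v_1$ are nonzero. Start from $R_0=\sum vv^T/(\Lambda-1)$, which is close to $I$. The cycle then ends at $\Lambda R_0$.

Beginning at $t=(R_0)_{11}$, realize each move by holding $\phi=v/v_1$ for a time $v_1^2$. Extend $\phi$ periodically in $\theta$, with $T=\log\Lambda$. The earlier cycles contribute $\sum_{l\ge1}\Lambda^{-l}\sum vv^T=R_0$, as required.

An invertible affine change of the last $m$ coordinates puts them in $(1,2)^m$ and only conjugates (8). Perturb the $3d$ values of $\phi$ so that the numbers $\mathbf 1^T\phi$ are distinct. Replace each jump by a short smooth transition that moves strictly monotonically along the segment between the two values.

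The period maps depend continuously on $\phi$ under bounded $L^1$ perturbations, so (P) persists. Let $\beta_*$ be the first point of $[\beta_-,\beta_+]$ at which the dominant eigenvalue equals $1$. This proves (i) at and just below $\beta_*$.

For $\beta\le1/2$, let $G=\langle\phi\phi^T\rangle$ and $V=z^TG^{-1}z$. Then $V'=-V+(2\beta-1)(\phi^TG^{-1}z)^2\le-V$, which completes (i).

*Step 4: the embedding.* Let $r=\mathbf 1^T\phi$, and let $\pi_\theta$ be the law of $r(\theta-\sigma)$ for a standard exponential variable $\sigma$. Then $q^\circ(\theta)$ lists the first $n$ moments of $\pi_\theta$. This law is not a point mass, so the first two entries of $q^{\circ\prime}=g(r)-q^\circ$ cannot both vanish. Thus $q^\circ$ is an immersion for $n\ge2$, and two moments separate all sufficiently close phases.

Given any two distinct phases, some plateau of $\phi$ contains neither. The mass that $\pi_\theta$ gives to the value of $r$ on this plateau decreases strictly along the complementary arc. The two laws therefore differ, and so does one of their moments. By compactness, finitely many moments separate all the remaining pairs of phases. ∎

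### D. Failure above the Threshold

We need players to compute nonlinear functions with weights that stay bounded as the accuracy improves. The next lemma is a version of results of Barron (1993) and Breiman (1993).

**Lemma 4** *Let $H$ be a $C^\infty$ map between Euclidean spaces, and let $\mathcal K$ be compact. There is $C_H$ such that, for every $\epsilon>0$, some map $\hat H(x)=B(Ax+a_0)_++b_0$ with $\|A\|,\|B\|\le C_H$ is within $\epsilon$ of $H$ on $\mathcal K$.*

*Proof.* On $\mathcal K$, the map $H$ agrees with a smooth periodic map, whose Fourier coefficients decay faster than every power. Truncate the series. A sine or cosine of frequency $\omega\ne0$ is a function of $e^Tx$, where $e=\omega/|\omega|$. On a fixed interval, each of its piecewise linear interpolants is a constant plus a combination of terms $(e^Tx-t)_+$, with total absolute coefficient at most $C(1+|\omega|^2)$.

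We obtain $\hat H=b_0+\sum_lc_l(e_l^Tx-t_l)_+$ with unit vectors $e_l$, nonzero vectors $c_l$, and $\sum_l|c_l|$ bounded independently of $\epsilon$. Take the rows of $A$ to be $|c_l|^{1/2}e_l^T$ and the columns of $B$ to be $c_l/|c_l|^{1/2}$. Both squared Frobenius norms equal $\sum_l|c_l|$. ∎

The *gates for $H$* are linear-quadratic players that observe the input $x$ and have noise-free aggregates $Ax+a_0$. Their decision intervals are $[0,M']$, with $M'$ so large that their best responses are $(Ax+a_0)_+$ for all feasible inputs. Their *output* is $Bx_{\rm gates}+b_0$.

*Proof of Theorem 2.* Two players will amplify a weak input by near-resonance. Their activity holds a third player's estimate at a corner of its parameter box, which makes that player relay the regressors it observes. The relay closes a loop that regenerates both the resonant regressors and the weak input.

*Step 1: the game.* Take $\phi,\beta_*,g,q^\circ$ from Lemma 3, and let $z^\circ$ be the periodic solution at $\beta_*$. Put
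$$G^\circ=\langle\phi\phi^T\rangle,\qquad u^\circ=\phi^T(G^\circ)^{-1}z^\circ.$$
Since $z^\circ=\beta_*\langle\phi u^\circ\rangle$, the function $u^\circ$ is not identically zero. Scale $z^\circ$ so that $\langle(u^\circ)^2\rangle\ge5d$ everywhere.

For $q$ near the embedded curve, let $\Theta(q)$ be the phase of its nearest point. Choose a smooth compactly supported map $F=(F_0,\dots,F_m)$ such that, near the curve,
$$F_0(q)=u^\circ(\Theta(q)),\qquad[1;F_1(q);\dots;F_m(q)]=\phi(\Theta(q)).$$
For a number $\beta<\beta_*$ and a gate accuracy $\epsilon\le1/2$, both chosen below, define seven layers of players as in Example 1.

| Layer | Players | Mean aggregate | Observes |
|---|---|---|---|
| 0 | players $i=1,2$ | $\beta x_{3-i}+(\beta_*-\beta)\cdot$(output $0$ of layer 5) | layer 6 |
| 1 | gates for $x_1\mapsto x_1^2$ | as defined above | player 1 |
| 2 | player 3 | output of layer 1 | layer 6 |
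| 3 | gates for $x_3\mapsto g(x_3)$ | as defined above | player 3 |
| 4 | $n$ players | outputs of layer 3 | nobody |
| 5 | gates for $F$, with layer 4 as input | as defined above | layer 4 |
| 6 | $m$ players | outputs $1,\dots,m$ of layer 5 | layer 5 |

Layer 6 has decision intervals $[1,2]$. Layers 0, 2 and 4 have intervals $[-M,M]$, where $M=1+2d+\sup|u^\circ|+\sup|q^\circ|$. Only these three layers can be misspecified, and together they observe exactly $m$ coordinates. The communication graph, viewed as undirected, is connected.

Set $\mathcal W_3=[-1,1]^d$, and let every other parameter set be a sufficiently large box. Exploration is uniform on $\mathcal X$. Layers 0, 2 and 4 have independent noises, uniform on a sufficiently large symmetric interval. The other layers have no noise.

*Step 2: the interaction strength.* By Lemma 4, the weight matrices from each layer to the next have norms at most some $C_0$ independent of $\epsilon$ and $\beta$. Enlarging $C_0$, the weights from layer 5 to layer 0 have norm at most $C_0(\beta_*-\beta)$.

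Multiply the decisions and aggregates of layer $l$ by $\eta^l$, and rescale the feasible sets, parameter sets and random variables accordingly. Algorithm 1 commutes with this change of units, which leaves layer 0 unchanged. In the new units,
$$\|W\|\le\beta_*+C_0\eta+C_0(\beta_*-\beta)\eta^{-5}.$$
Choose $\eta$ small, and then $\beta$ close to $\beta_*$, so that this is below $\bar\lambda$ and (8) is exponentially stable at both $\beta$ and $-\beta$. The rescaled game is the one claimed in the theorem. We analyze it in the original units.

At equilibrium, for $i=1,2$,
$$|x_i^*|\le\beta|x_{3-i}^*|+(\beta_*-\beta)(1+\sup|F|).$$
Taking $\beta$ closer to $\beta_*$ if necessary, we get $|x_1^*|\le1/2$. Then $|u_3^*|\le1/4+\epsilon<1$, so Assumption 2 holds for player 3 as well. We now fix $\beta$.

*Step 3: an attracting orbit.* Consider the following system $\omega'=f(\omega)$ for $\omega=(q,G,z_1,z_2,z_3)$, in which $\phi$ and $u^\circ$ are evaluated at $\Theta(q)$:
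$$\begin{aligned}
q'&=g(\mathbf 1^T\phi)-q,\\
G'&=\phi\phi^T-G,\\
z_i'&=\phi\,\big(\beta\phi^TG^{-1}z_{3-i}+(\beta_*-\beta)u^\circ\big)-z_i\qquad(i=1,2),\\
z_3'&=\phi\,(\phi^TG^{-1}z_1)^2-z_3 .
\end{aligned}\tag{10}$$
It has the periodic orbit $\Gamma$ traced by $(q^\circ,G^\circ,z^\circ,z^\circ,\langle\phi(u^\circ)^2\rangle)$. We claim that $\Gamma$ is locally exponentially stable.

Start at a small distance $d_0$ from $\Gamma$, and write $q=q^\circ(\Theta)+e$ with $e\perp q^{\circ\prime}(\Theta)$. The first equation reads $q'=q^{\circ\prime}(\Theta)-e$. Hence $(|e|^2)'=-2|e|^2$, and differentiating the orthogonality relation gives $\Theta'=1+O(|e|)$. It follows that $\Theta=\theta+\theta_0+O(d_0e^{-\theta})$ for some $\theta_0$. The second equation then gives $G=G^\circ(\theta+\theta_0)+O(d_0e^{-\theta/2})$.

The deviations of $z_1+z_2$ and $z_1-z_2$ from their periodic values solve (8), shifted by $\theta_0$, with coefficients $\beta$ and $-\beta$. The errors in the coefficient matrix and in the forcing are $O(d_0e^{-\theta/2})$. Both deviations are therefore $O(d_0e^{-c\theta})$ for some $c>0$. The last equation gives a bound of the same form for $z_3$. This proves the claim.

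Let $\mathcal U$ be a closed $r_1$-neighborhood of $\Gamma$ on which $f$ is smooth, $G\succ0$, $|q|<M$, $|\phi^TG^{-1}z_i|<M$ for $i=1,2$, and all entries of $z_3$ exceed $4d$. Choose $r_0<r_1/2$ and an integer $L\ge2$ such that solutions starting within $r_0$ of $\Gamma$ stay within $r_1/2$ of it, and are within $r_0/2$ at time $\log L$. None of these choices depends on $\epsilon$.

*Step 4: the algorithm follows (10).* Let $\ell^{(t)}\in[1,2]^d$ be the common regressor of players 1, 2 and 3. Define $\omega_k$ by
$$q_k=\frac1k\sum_{t\le k}s^{(t)}_{\text{layer 4}},\qquad G_k=\frac1k\sum_{t\le k}\ell^{(t)}\ell^{(t)T},\qquad z_{i,k}=\frac1k\sum_{t\le k}\ell^{(t)}s_i^{(t)}.$$
The gates and layer 6 are well specified and noise-free. Since exploration has a density, their parameter estimates are a.s. exact from round $N+1$ on.

When $\omega_k\in\mathcal U$, layer 4 estimates $q_k$, and players $i=1,2$ estimate $G_k^{-1}z_{i,k}$. Player 3 has $\hat w_3^{(k)}=\mathbf 1$. Indeed, $G_k\mathbf 1\le4d\,\mathbf 1<z_{3,k}$ entrywise, so the gradient of its least-squares objective at this corner is strictly negative.

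Order the layers in five groups: $\{4\},\{5\},\{6\},\{0,2\},\{1,3\}$. Each group observes only earlier groups. For $\omega\in\mathcal U$, let $X(\omega)$ be the profile obtained when the groups best respond in this order, using the estimates just described. We claim that
$$\omega_t\in\mathcal U\ \text{ for }k/2\le t\le k\quad\Longrightarrow\quad x^{(k+1)}=X(\omega_k)+o(1), \tag{11}$$
with a deterministic $o(1)$.

To see this, consider the last five windows of $\lceil k^{(1+\alpha)/2}\rceil$ rounds up to round $k$. Throughout them $\omega_t=\omega_k+o(1)$, because $\omega_t$ is an average of bounded terms. The steps $\gamma_t$ in each window sum to at least $k^{(1-\alpha)/2}$.

Suppose that, from the start of some window on, the decisions of the earlier groups and their copies are within $o(1)$ of their values in $X(\omega_k)$. Then the forecasts of the next group are within $o(1)$ of those defining $X(\omega_k)$. By (3), its decisions and copies have the same property from the end of that window on. Induction over the five groups proves (11). For layers 4, 5 and 6, the argument needs only $|q_t|<M$.

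By the definition of $\omega_k$,
$$\omega_{k+1}=\omega_k+\frac1{k+1}\big(f(\omega_k)+e_k+\nu_{k+1}\big). \tag{12}$$
Here $\nu=(\xi_{\text{layer 4}},0,\ell\xi_1,\ell\xi_2,\ell\xi_3)$ is a bounded martingale difference, and (12) defines $e_k$ when $\omega_k\in\mathcal U$.

At the profile $X(\omega)$, the three layers of gates output $x_1^2$, $g(x_3)$ and $F(q)$ to within $\epsilon$. The noise-free observations at this profile therefore tend to $f(\omega)+\omega$ as $\epsilon\to0$, uniformly on $\mathcal U$. Also $|\check x-x|\le\delta\operatorname{diam}\mathcal X$. Thus, given $\varrho>0$, we can choose $\epsilon$ and then $\delta_0$ so that the hypothesis of (11) implies $|e_k|\le\varrho$ for all $\delta<\delta_0$ and all large $k$. Only the meaning of "large" depends on the step sizes.

*Step 5: reaching the orbit and staying there.* We follow the usual attractor argument of stochastic approximation (Benaïm, 1999). By the discrete Gronwall inequality, there is $\varrho>0$, depending only on the choices in Step 3, with the following property for large $k_0$. Suppose that
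$$\sup_{k>k_0}\Big|\sum_{k_0<t\le k}\nu_t/t\Big|\le\varrho, \tag{13}$$
that $k\ge k_0$, and that $\omega_k$ is within $r_0$ of $\Gamma$. Then, as long as the errors in (12) are at most $\varrho$, the iterates $\omega_t$ for $k\le t\le Lk$ stay within $r_0/2$ of the solution of (10) started at $\omega_k$ and run for time $\log(t/k)$. Choose $\epsilon$ and $\delta_0$ for this $\varrho$ as in Step 4.

The aggregates along $\Gamma$ are
$$s_1^\circ=s_2^\circ=\beta_*u^\circ,\qquad s_3^\circ=(u^\circ)^2,\qquad s^\circ_{\text{layer 4}}=g(\mathbf 1^T\phi).$$
Let $\mathcal A$ be the event that $|s_i^{(t)}-s_i^\circ(\log t)|\le1/t$ for all these players and all $t\le k_0$. Take the half-width of the noise larger than $1+\sup_{\mathcal X}|\bar s|+\sup|s^\circ|$. Then $\mathbb P(\mathcal A)>0$ for every $k_0$ and every initialization.

On $\mathcal A$, we have $q_k=q^\circ(\log k)+o(1)$ for $k\le k_0$. By (11) for layers 4 to 6,
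$$\ell^{(k)}=\phi(\log k)+O(\epsilon+\delta)+o(1).$$
Averaging shows that $\omega_k$ is within $O(\epsilon+\delta)+o(1)$ of $\Gamma$. The implied constants do not depend on $\epsilon$, and the $o(1)$ terms do not depend on $k_0$. Decrease $\epsilon$ and then $\delta_0$ if necessary, and take $k_0$ large. Then, on $\mathcal A$, the state $\omega_k$ is within $r_0$ of $\Gamma$ for $k_0/2\le k\le k_0$.

By Doob's inequality, (13) has conditional probability at least $1-C/(k_0\varrho^2)\ge1/2$ given $\mathcal A$, once $k_0$ is large. Suppose both events occur. Up to the first exit from $\mathcal U$, Step 4 gives $|e_k|\le\varrho$. On each block $[L^jk_0,L^{j+1}k_0]$, the iterates therefore remain within $r_1/2+r_0/2<r_1$ of $\Gamma$, and they end the block within $r_0$ of it. By induction, they never leave $\mathcal U$.

*Step 6: the distance from equilibrium.* On this event, the first entry of $z_{3,k}$, which is the running mean of $s_3$, exceeds $4d\ge8$ for all $k\ge k_0$. By (11), for sufficiently small $\delta_0$,
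$$|\bar s_3(\check x^{(k)})-(\check x_1^{(k)})^2|\le1$$
for all large $k$. The noise averages to zero almost surely, so
$$\liminf_k\frac1k\sum_{t\le k}(\check x_1^{(t)})^2\ge7.$$
Since $|x_1^*|\le1/2$ and layer 0 was not rescaled, $\liminf_k\mathcal E_k\ge(\sqrt7-\tfrac12)^2>1$ with positive probability. ∎
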